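\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argdual}{argdual}

\title{Variance reduction with a model:\\ tight dimension-free bounds for convex finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient, fast gradient and primal--dual methods keep their rates when the linearization of a smooth function is replaced by a convex $(\delta,L)$-model. We show that variance reduction does not. Consider the average of $n$ convex $G$-Lipschitz functions on a Euclidean space of arbitrary dimension. One oracle call returns a $(0,L)$-model of one term, and a minimizer lies within distance $R$ of the starting point. Put $\kappa=LR^2/\e$ and $\eta=GR/\e$. For $\eta\ge8$ we prove that the number of calls a randomized method needs to reach expected error $\e$ is, up to absolute constants,
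\[
\min\bigl\{\eta^2,\;\; n+\sqrt n\,(\sqrt\kappa+\eta),\;\; n+n\sqrt\kappa\bigr\}.
\]
If in addition $\kappa\ge1$ and $G\ge\sqrt{nL\e}$, the deterministic fast gradient method that reads all terms at every step is therefore optimal among all randomized methods. The lower bound holds even when the terms have a common minimizer, each term is a maximum of (exponentially many) smooth convex functions, and the oracle linearizes all of them. The middle bound is attained by a new primal--dual method, which also recovers Lagrange multipliers.
\end{abstract}

\noindent\textbf{Keywords:} fast gradient method, model of the function, primal--dual method, variance reduction, lower bound.

\section*{Introduction}

A $(\delta,L)$-model is a convex lower approximation of the objective with quadratic error \cite{GT,Ston}. It generalizes the $(\delta,L)$-oracle \cite{DGN} and treats smooth, composite, minimax and H\"older problems in one way. Tyurin \cite{Tyurin} showed that the fast gradient method with a model is primal--dual: the multipliers of its subproblems average to a dual solution. His motivating applications, support vector machines and transport problems, are sums of many terms. With $n$ terms and $\kappa=LR^2/\e$, the method builds about $n\sqrt\kappa$ models of individual terms.

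For smooth terms this is wasteful. Variance reduction \cite{JZ,Kat,Varag} needs only $n+\sqrt{n\kappa}$ gradients, up to a logarithm in the first term, and this is optimal \cite{WS}. It is natural to expect the same saving for terms given by models. We show that it can disappear completely, and we determine how much of it survives.

We work with convex $G$-Lipschitz terms, $\delta=0$ and the Euclidean norm, and we do not restrict the dimension. For $\eta=GR/\e\ge8$ the randomized complexity is, up to absolute constants (Theorem~\ref{main}),
\begin{equation}\label{Phi}
\Phi=\min\bigl\{\eta^2,\;\; n+\sqrt n\,(\sqrt\kappa+\eta),\;\; n+n\sqrt\kappa\bigr\}.
\end{equation}
Without a bound on $G$ only the last entry remains, so sampling gains at most a constant factor in the worst case. Without such a bound the same is true for models with H\"older error (Theorem~\ref{holder}). The hard instances behind the last entry have dimension polynomial in $n$ and $\kappa$, but each of their terms has exponentially many pieces.

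The closest earlier work is by Woodworth and Srebro \cite{WS}. For gradient and proximal oracles they proved the lower bound $n+\sqrt{n\kappa}$ for smooth terms and $\min\{\eta^2,n+\sqrt n\,\eta\}$ for Lipschitz terms. Their instances split into orthogonal blocks of radius about $R/\sqrt n$. With models such a block is solved in $O(1+\sqrt{\kappa/n})$ calls, so constructions of this kind stop at $n+\sqrt{n\kappa}$. A randomized lower bound of $n$ times a power of $1/\e$ is known for the \emph{maximum} of $n$ functions \cite{ball}. It hides each new direction in a single function, whose weight in an average would be only $1/n$. Recent bounds treat one Gauss--Newton model \cite{YG} and sums of differentiable terms \cite{Everest,TK}. Incremental and stochastic methods with models were studied in \cite{Mairal,AD,DD}, and smoothing was combined with variance reduction in \cite{WS,DP,Casimir}.

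Our method follows the accelerated snapshot scheme of \cite{Kat,Varag}, applied to Moreau envelopes as in \cite{WS}. It uses stored slopes to shift its queries, an idea related to \cite{Defazio}. The new point is that a single model call can replace an exact proximal step, with no logarithmic loss. The lower bound starts from the chain of Nemirovski and Yudin \cite{NY}, smoothed locally as in \cite{GN}. We distribute each direction of the chain among the terms by Shamir's secret sharing \cite{Shamir}, and couple the terms through the polynomial fingerprints used to test equality of strings \cite{KN}. Exponentially many misleading pieces were used earlier by Feldman \cite{Feldman} to rule out dimension-free uniform convergence.

\section*{Primal--dual method with variance reduction}

Throughout, $\norm\cdot$ is the Euclidean norm and $B(y,r)$ is a closed ball. We consider the problem
\begin{equation}\label{problem}
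f(x)=\frac1n\sum_{i=1}^nf_i(x)\to\min_{x\in Q},\qquad Q=\{x\in\widetilde Q:\ F(x)\le0\}.
\end{equation}
The functions $f_i:\R^d\to\R$ and the components of $F:\R^d\to\R^m$ are convex, and $\widetilde Q$ is closed and convex. The constraints and a point $x_0\in Q$ are known. Some solution $x_*$ satisfies $\norm{x_*-x_0}\le R$. The terms are available only through models.

\begin{fed}
A convex function $m_i(\cdot,y)$ is a $(\delta,L)$-model of $f_i$ at $y$ if
\begin{equation}\label{model}
0\le f_i(x)-m_i(x,y)\le\frac L2\norm{x-y}^2+\delta\qquad\forall x\in\R^d .
\end{equation}
An oracle assigns such a model to every pair $(i,y)$ with $y\in\R^d$. One call returns the whole function $m_i(\cdot,y)$.
\end{fed}

In the notation of \cite{Tyurin}, the model is $f_\delta(y)+\psi_\delta(x,y)$. The standard nonsmooth example is a finite maximum $f_i=\max_p\varphi_{i,p}$ of convex functions with $L$-Lipschitz gradients. It has the $(0,L)$-model
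\begin{equation}\label{maxmodel}
m_i(x,y)=\max_p\bigl\{\varphi_{i,p}(y)+\ip{\nabla\varphi_{i,p}(y)}{x-y}\bigr\}.
\end{equation}

The dual problem is to minimize $g(z)=\sup_{x\in\widetilde Q}[-f(x)-\ip z{F(x)}]$ over $z\ge0$. For $x\in Q$ the duality gap $f(x)+g(z)$ bounds both the primal and the dual error. As in \cite{Tyurin}, $\argdual(\phi,F)$ denotes a minimizer of $\phi$ on $Q$ together with a Lagrange multiplier for the constraints $F\le0$. We assume that the subproblems below have multipliers, which holds under Slater's condition. If only a primal solution is needed, one can take $\widetilde Q=Q$ and omit $F$.

\begin{lem}[{\cite[Corollary 1]{Tyurin}}]\label{three}
Let $h>0$ and $(u^+,z)=\argdual\bigl(\ip b\cdot+\frac1{2h}\norm{\cdot-u}^2,F\bigr)$. Then for all $w\in\widetilde Q$
\[
h\ip b{u^+-w}\le h\ip z{F(w)}+\tfrac12\norm{w-u}^2-\tfrac12\norm{w-u^+}^2-\tfrac12\norm{u^+-u}^2 .
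\]
\end{lem}

Fix $\Lambda>0$. For a point $v$ and a slope $s$, define a new slope $s'=S_i(v,s)$ by
\begin{equation}\label{step}
y'=\argmin_{y\in\R^d}\Bigl\{m_i\bigl(y,\,v-s/\Lambda\bigr)+\frac\Lambda2\norm{y-v}^2\Bigr\},\qquad s'=\Lambda(v-y').
\end{equation}
This costs one call. The model is requested at $v-s/\Lambda$, so its error at $y'$ depends only on the change of the slope. Put
\[
U_i(x,r)=f_i\bigl(x-r/\Lambda\bigr)+\frac{\norm r^2}{2\Lambda}.
\]

\begin{lem}\label{cut}
Let $s'=S_i(v,s)$. There is an affine function $\ell\le f_i$ with gradient $s'$ such that for all $x,r\in\R^d$
\begin{align}
\ell(x)&\le U_i(x,r)-\frac1{2\Lambda}\norm{s'-r}^2,\label{lowcut}\\
U_i\bigl(x,s'+\Lambda(x-v)\bigr)&\le\ell(x)+\frac\Lambda2\norm{x-v}^2+\frac L{2\Lambda^2}\norm{s'-s}^2+\delta.\label{upcut}
\end{align}
\end{lem}

\begin{proof}
Let $c=v-s/\Lambda$. By \eqref{step}, $s'$ is a subgradient of $m_i(\cdot,c)$ at $y'$. Hence $\ell_0(x)=m_i(y',c)+\ip{s'}{x-y'}$ is a minorant of $f_i$. Take $\ell=\ell_0-\norm{s'}^2/(2\Lambda)$. Then
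\[
\ell(x)=\ell_0(x-r/\Lambda)+\frac{\ip{s'}r}\Lambda-\frac{\norm{s'}^2}{2\Lambda}\le U_i(x,r)-\frac{\norm{s'-r}^2}{2\Lambda}.
\]
The left side of \eqref{upcut} equals $f_i(y')+\frac\Lambda2\norm{x-y'}^2$. Expanding the square gives
\[
m_i(y',c)+\frac\Lambda2\norm{x-y'}^2=\ell(x)+\frac\Lambda2\norm{x-v}^2 .
\]
It remains to apply \eqref{model} at $y'$, where $y'-c=(s-s')/\Lambda$.
\end{proof}

\begin{algorithm}[ht]
\caption{Primal--dual fast gradient method with a model and variance reduction}
\label{alg}
\textbf{Input:} $x_0\in Q$, $\Lambda\ge24L$, the number of epochs $K$.
\begin{algorithmic}[1]
\STATE $u_{1,0}:=x_0$, $A_0:=0$, $s_i^0:=0$ for all $i$
\FOR{$k=1,\dots,K$}
\STATE $\alpha_k:=\frac2{k+1}$, $h_k:=\frac k{36\Lambda}$, $A_k:=A_{k-1}+nh_k$
\FOR{$t=0,\dots,n-1$}
\STATE $v_{k,t}:=(1-\alpha_k)x_{k-1}+\alpha_ku_{k,t}$; draw $i$ uniformly from $\{1,\dots,n\}$
\STATE $b_{k,t}:=\frac1n\sum_js_j^{k-1}+S_i(v_{k,t},s_i^{k-1})-s_i^{k-1}$
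\STATE $(u_{k,t+1},z_{k,t}):=\argdual\bigl(\ip{b_{k,t}}\cdot+\frac1{2h_k}\norm{\cdot-u_{k,t}}^2,F\bigr)$
\ENDFOR
\STATE $x_k:=(1-\alpha_k)x_{k-1}+\frac{\alpha_k}n\sum_{t=1}^nu_{k,t}$, \ $u_{k+1,0}:=u_{k,n}$
\STATE $s_i^k:=S_i(x_k,s_i^{k-1})$ for all $i$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x_K$ and $\bar z_K=\frac1{A_K}\sum_{k,t}h_kz_{k,t}$.
\end{algorithm}

Algorithm~\ref{alg} makes $2nK$ calls. Its parameters satisfy
\begin{equation}\label{params}
A_k=\frac{nk(k+1)}{72\Lambda},\qquad \alpha_kA_k=nh_k,\qquad \Lambda\alpha_kh_k\le\frac1{18}.
\end{equation}

\begin{teo}\label{upper}
Let each $f_i$ be $G$-Lipschitz on $\R^d$ and be given by $(\delta,L)$-models. Then $x_K\in Q$, $\bar z_K\ge0$ and
\[
\E\sup_{w\in\widetilde Q}\Bigl[f(x_K)-f(w)-\ip{\bar z_K}{F(w)}-\frac{\norm{w-x_0}^2}{A_K}\Bigr]\le\frac{G^2}\Lambda+2K\delta .
\]
In particular,
\begin{equation}\label{rate}
\E f(x_K)-f(x_*)\le\frac{72\Lambda R^2}{nK^2}+\frac{G^2}\Lambda+2K\delta .
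\end{equation}
If $\widetilde Q\subset B(x_0,R)$, the same bound holds for $\E[f(x_K)+g(\bar z_K)]$.
\end{teo}

\begin{proof}
Fix an epoch $k$ and omit its index. Write $s_i=s_i^{k-1}$ and $s_i^+=s_i^k$. Define $v_n$ by the formula in line~5, so that $x_k=\frac1n\sum_{t=0}^{n-1}v_{t+1}$. Let $e_t=v_{t+1}-v_t=\alpha(u_{t+1}-u_t)$. For the analysis, define $s_{i,t}=S_i(v_t,s_i)$ for every $i$, although the method computes only one of these vectors. Let $\ell_{i,t}$ and $\ell_i^+$ be the affine functions that Lemma~\ref{cut} gives for $s_{i,t}$ and $s_i^+$.

By \eqref{upcut} with $x=v=x_k$,
\[
U_i(x_k,s_i^+)\le\frac1n\sum_t\ell_i^+(v_{t+1})+\frac L{2\Lambda^2}\norm{s_i^+-s_i}^2+\delta .
\]
Apply \eqref{lowcut} to $\ell_i^+$ with $r=s_{i,t}+\Lambda e_t$, and then \eqref{upcut} to $\ell_{i,t}$:
\[
\ell_i^+(v_{t+1})\le\ell_{i,t}(v_{t+1})+\frac\Lambda2\norm{e_t}^2+\frac L{2\Lambda^2}\norm{s_{i,t}-s_i}^2+\delta-\frac1{2\Lambda}\norm{s_i^+-s_{i,t}-\Lambda e_t}^2 .
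\]
For each $t$ we also have
\[
\norm{s_i^+-s_i}^2\le3\norm{s_i^+-s_{i,t}-\Lambda e_t}^2+3\norm{s_{i,t}-s_i}^2+3\Lambda^2\norm{e_t}^2 .
\]
Since $L\le\Lambda/24$, these three inequalities give
\begin{equation}\label{snapshot}
U_i(x_k,s_i^+)\le\frac1n\sum_t\Bigl[\ell_{i,t}(v_{t+1})+\Lambda\norm{e_t}^2+\frac{\norm{s_{i,t}-s_i}^2}{12\Lambda}\Bigr]+2\delta .
\end{equation}
Next, by \eqref{lowcut} and $\ell_{i,t}\le f_i$, for every $w\in\widetilde Q$
\begin{equation}\label{split}
\ell_{i,t}(v_{t+1})\le(1-\alpha)\Bigl[U_i(x_{k-1},s_i)-\frac{\norm{s_{i,t}-s_i}^2}{2\Lambda}\Bigr]+\alpha\bigl[f_i(w)+\ip{s_{i,t}}{u_{t+1}-w}\bigr].
\end{equation}

Put $\mathcal U_k=\frac1n\sum_iU_i(x_k,s_i^k)$ and
\[
\xi_t=b_t-\frac1n\sum_is_{i,t},\qquad \Delta_t=\frac1n\sum_i\norm{s_{i,t}-s_i}^2,\qquad c_k=\frac h{\alpha\Lambda}\Bigl(\frac{1-\alpha}2-\frac1{12}\Bigr).
\]
Given the past, $\xi_t$ has mean zero and second moment at most $\Delta_t$. Substitute \eqref{split} into \eqref{snapshot}, average over $i$ and multiply by $A_k$. By \eqref{params},
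\[
A_k\mathcal U_k\le A_{k-1}\mathcal U_{k-1}+nhf(w)+2A_k\delta+\sum_t\Bigl[h\ip{b_t-\xi_t}{u_{t+1}-w}+\frac{\norm{u_{t+1}-u_t}^2}{18}-c_k\Delta_t\Bigr].
\]
We bound the term with $b_t$ by Lemma~\ref{three}, and the term with $\xi_t$ by
\[
-h\ip{\xi_t}{u_{t+1}-w}\le h^2\norm{\xi_t}^2+\tfrac14\norm{u_{t+1}-u_t}^2+h\ip{\xi_t}{x_0-u_t}+h\ip{\xi_t}{w-x_0}.
\]
The total coefficient of $\norm{u_{t+1}-u_t}^2$ is negative, so these terms can be dropped. Now sum over the epochs. With $\Xi=\sum_{k,t}h_k\xi_{k,t}$ and $\ip\Xi{w-x_0}\le\frac12\norm\Xi^2+\frac12\norm{w-x_0}^2$, we obtain
\begin{multline*}
A_K\bigl[\mathcal U_K-f(w)-\ip{\bar z_K}{F(w)}\bigr]-\norm{w-x_0}^2\\
\le\tfrac12\norm\Xi^2+\sum_{k,t}\Bigl[h_k^2\norm{\xi_{k,t}}^2+h_k\ip{\xi_{k,t}}{x_0-u_{k,t}}-c_k\Delta_{k,t}\Bigr]+2\delta\sum_kA_k .
\end{multline*}
The right side does not depend on $w$. Its expectation is at most
\[
\sum_{k,t}\Bigl(\frac32h_k^2-c_k\Bigr)\E\Delta_{k,t}+2KA_K\delta .
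\]
For $k\ge2$ we have $1-\alpha_k\ge\frac13$, so $c_k\ge h_k/(12\alpha_k\Lambda)\ge\frac32h_k^2$. For $k=1$ we have $\frac32h_1^2-c_1=h_1/(8\Lambda)$. Moreover, $\Delta_{1,t}\le G^2$, because $s_i^0=0$ and an affine minorant of $f_i$ has slope of norm at most $G$. The sum is thus at most $A_1G^2/(8\Lambda)$.

Finally, $U_i(x,r)\ge f_i(x)-G\norm r/\Lambda+\norm r^2/(2\Lambda)\ge f_i(x)-G^2/(2\Lambda)$. Hence $f(x_K)\le\mathcal U_K+G^2/(2\Lambda)$, which proves the first claim. The others follow by taking $w=x_*$ and by the definition of $g$.
\end{proof}

\section*{Lower bound}

A \emph{method} chooses its queries $(i,y)$, its stopping time and its output from the earlier answers and from random bits. We place no other restriction on it.

\begin{teo}\label{lower}
Let $n,N\ge1$ be integers, $R,H>0$ and $L\ge384N^2H/R^2$. There is a finite family of sums \eqref{problem} with $Q=\R^d$, $x_0=0$ and $d=O(n^3N^9)$ that has the following properties.
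\begin{enumerate}
\item Each $f_i$ is a finite maximum of convex functions with $L$-Lipschitz gradients. It is Lipschitz with constant $G_0=\frac HR\sqrt{8N+8(n-1)N^2}$.
\item The terms of each sum are nonnegative and vanish at a common point of norm $R$.
\item Let the sum be drawn uniformly from the family, and let the oracle return the models \eqref{maxmodel}. The output $\hat x$ and the number of calls $T$ of any method satisfy
\begin{equation}\label{lb}
\E f(\hat x)\ge\frac H4\Bigl(\frac34-\frac{2\,\E T}{nN}\Bigr).
\end{equation}
\end{enumerate}
\end{teo}

The idea is as follows. A method has to find $N$ directions, one after another. Each term shows the next direction among many false ones, and more than half of the terms must be read to identify the true one. A linear coupling between the terms cancels the effect of the false directions at the solution.

\paragraph{The secret.}
Put
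\[
a=\frac R{\sqrt{2N}},\qquad\gamma=\frac Ha,\qquad\rho=\frac a{48N},\qquad\Gamma=\frac{2H\sqrt{nN}}R,\qquad D=\Bigl\lfloor\frac n2\Bigr\rfloor .
\]
The condition on $L$ reads $L\ge4\gamma/\rho$. Choose a prime $P$ between $10^6nN^4$ and $2\cdot10^6nN^4$, and regard $0,1,\dots,n$ as distinct elements of the field $\FF_P$. Let $\mathcal P$ be the set of sequences $p=(p_1,\dots,p_N)$ of polynomials of degree at most $D$ over $\FF_P$. Write $\bar p_k=p_k(0)$ and $\bar p_0=0$.

The family is indexed by a secret $\sigma\in\mathcal P$. With the term $i$ and a sequence $p$ we associate the word
\[
W_i(p)=\bigl(p_1(i),\bar p_1,\;p_2(i),\bar p_2,\;\dots,\;p_N(i),\bar p_N\bigr)\in\FF_P^{2N}.
\]
Let $\lambda_i(p)$ be the length of the longest common prefix of $W_i(p)$ and $W_i(\sigma)$. Let $\chi_i(p)=1$ if $\lambda_i(p)$ is odd, and $\chi_i(p)=0$ otherwise.

\begin{lem}\label{half}
For every $p\in\mathcal P$ we have $\frac1n\sum_i\chi_i(p)\le\frac12$.
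\end{lem}

\begin{proof}
If $\lambda_i(p)=2k-1$, then $k$ is the first index with $\bar p_k\ne\bar\sigma_k$, and $p_k(i)=\sigma_k(i)$. This index does not depend on $i$. The nonzero polynomial $p_k-\sigma_k$ has at most $D$ roots.
\end{proof}

\paragraph{The terms.}
In the rest of this section the variable is a pair $(x,w)$. The vector $x$ has coordinates $x[k,\beta,\beta']$, where $1\le k\le N$ and $\beta,\beta'\in\FF_P$. Define
\begin{equation}\label{chain}
c_{i,p}(x)=\gamma\max\Bigl\{2\norm x-4R,\;\max_{k:\ 2k-1\le\lambda_i(p)}\bigl(x[k,\bar p_{k-1},\bar p_k]-4k\rho\bigr)\Bigr\},
\end{equation}
where an empty maximum is $-\infty$. We call the $k$-th affine function in \eqref{chain} the $k$-th \emph{link}. The function $c_{i,p}$ is convex and $2\gamma$-Lipschitz. Its Moreau envelope
\[
\hat c_{i,p}(x)=\min_v\Bigl\{c_{i,p}(v)+\frac L2\norm{v-x}^2\Bigr\}
\]
is convex and $2\gamma$-Lipschitz, and has an $L$-Lipschitz gradient. The minimum is attained within distance $2\gamma/L\le\rho/2$ of $x$, and
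\begin{equation}\label{env}
c_{i,p}-\gamma\rho/2\le c_{i,p}-2\gamma^2/L\le\hat c_{i,p}\le c_{i,p}.
\end{equation}

For a word $W\in\FF_P^{2N}$ and $1\le l\le2N$, let $u_l(W)\in\R^{\FF_P\times\FF_P}$ have entries $P^{-1/2}$ on the graph of the polynomial $\tau\mapsto\sum_{r\le l}W[r]\,\tau^{r-1}$, and zeros elsewhere. If $W$ and $W'$ agree in their first $l$ letters, then $\ip{u_l(W)}{u_l(W')}=1$. Otherwise the two graphs share fewer than $2N$ points, and the inner product lies in $[0,2N/P]$.

The vector $w$ consists of blocks $w_{i,l}\in\R^{\FF_P\times\FF_P}$ for $i\le n$ and $l\le2N$. The total dimension is $(2n+1)NP^2=O(n^3N^9)$. Define
\[
\theta_i(p,w)=\Gamma\sum_{l=1}^{2N}\ip{u_l(W_i(p))}{w_{i,l}},\qquad\bar\theta(p,w)=\frac1n\sum_{i=1}^n\theta_i(p,w).
\]
These linear functions of $w$ do not depend on the secret. The terms are
\begin{equation}\label{terms}
\varphi_{i,p}(x,w)=\hat c_{i,p}(x)+\bar\theta(p,w)-\theta_i(p,w)+\frac{3H}8,\qquad f_i=\max\Bigl\{0,\max_{p\in\mathcal P}\varphi_{i,p}\Bigr\}.
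\end{equation}

\begin{lem}\label{zero}
The functions \eqref{terms} have properties 1 and 2 of Theorem~\ref{lower}.
\end{lem}

\begin{proof}
The piece $\varphi_{i,p}$ is Lipschitz in $x$ with squared constant $4\gamma^2=8NH^2/R^2$. Its gradient in $w$ has squared norm
\[
2N\Gamma^2\Bigl[\Bigl(1-\frac1n\Bigr)^2+\frac{n-1}{n^2}\Bigr]=\frac{8(n-1)N^2H^2}{R^2}.
\]
This gives property 1.

Let $x^*[k,\bar\sigma_{k-1},\bar\sigma_k]=-a$ for all $k$, with the other coordinates zero. Let
\[
w^*_{i,l}=(-1)^{l-1}\frac H\Gamma\,u_l(W_i(\sigma)).
\]
Then $\norm{x^*}^2=\norm{w^*}^2=R^2/2$. At $x^*$, the expression $2\norm x-4R$ and every link with $2k\le\lambda_i(p)$ are at most $-a$. One more link is present exactly when $\lambda_i(p)$ is odd, and its value is at most $0$. Therefore
\[
\hat c_{i,p}(x^*)\le c_{i,p}(x^*)\le-H+H\chi_i(p).
\]
Since $\sum_{l\le\lambda_i(p)}(-1)^{l-1}=\chi_i(p)$, we also have
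\[
|\theta_i(p,w^*)-H\chi_i(p)|\le H\cdot2N\cdot\frac{2N}P\le\frac H{16}.
\]
Lemma~\ref{half} now gives $\bar\theta(p,w^*)\le H/2+H/16$. Hence
\[
\varphi_{i,p}(x^*,w^*)\le\bigl(-H+H\chi_i(p)\bigr)+\Bigl(\frac H2+\frac H{16}\Bigr)-\Bigl(H\chi_i(p)-\frac H{16}\Bigr)+\frac{3H}8=0.\qedhere
\]
\end{proof}

\paragraph{What one call reveals.}
Let $y$ be a point of the $x$-space. If $\norm y\le5R$, put
\[
Z_k(y)=\bigl\{\beta\in\FF_P:\ |y[k,\beta',\beta]|>\rho\ \text{ or }\ |y[k+1,\beta,\beta']|>\rho\ \text{ for some }\beta'\bigr\},
\]
where the second alternative is omitted for $k=N$. If $\norm y>5R$, put $Z_k(y)=\emptyset$. Each coordinate larger than $\rho$ in absolute value contributes to at most two of these sets, so
\begin{equation}\label{count}
\sum_{k=1}^N|Z_k(y)|\le\frac{50R^2}{\rho^2}=230400\,N^3 .
\end{equation}

\begin{fed}
A point $y$ is \emph{$j$-blind} if $\bar\sigma_k\notin Z_k(y)$ for all $k$ with $j\le k\le N$. An oracle for the family is \emph{sequential} if one fixed rule computes its answer to a query $(i,(y,w))$ whenever $y$ is $j$-blind, using only the query, $j$, the polynomials $\sigma_1,\dots,\sigma_{j-1}$ and the value $\sigma_j(i)$.
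\end{fed}

Let $c^j_{i,p}$ be the function \eqref{chain} with the links $k>j$ removed. It depends on the secret only through the first $2j-1$ letters of $W_i(\sigma)$. These are determined by $\sigma_1,\dots,\sigma_{j-1}$ and $\sigma_j(i)$.

\begin{lem}\label{blind}
If $y$ is $j$-blind, then $c_{i,p}=c^j_{i,p}$ on $B(y,\rho)$ for all $i$ and $p$. If $y$ is $N$-blind, then $f(y,w)\ge H/4$ for all $w$.
\end{lem}

\begin{proof}
Let $x\in B(y,\rho)$. If $\norm y>5R$, then $2\norm x-4R\ge\norm x$, which exceeds every link.

Suppose that $\norm y\le5R$ and that a link $k>j$ is present in $c_{i,p}$. Then link $j$ is present too, and $\bar p_l=\bar\sigma_l$ for all $l<k$. Link $j$ uses the coordinate $[j,\bar\sigma_{j-1},\bar\sigma_j]$, and link $k$ uses $[k,\bar\sigma_{k-1},\bar p_k]$. Since $\bar\sigma_j\notin Z_j(y)$ and $\bar\sigma_{k-1}\notin Z_{k-1}(y)$, both coordinates of $y$ are at most $\rho$ in absolute value. At $x$, link $k$ is therefore at most $2\rho-4(j+1)\rho=-2\rho-4j\rho$, and link $j$ is at least this number. This proves the first claim.

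For the second claim, take $p=\sigma$ in every term. The function $c_{i,\sigma}$ contains all $N$ links and does not depend on $i$. The parts linear in $w$ cancel in the average. By \eqref{env},
\[
f(y,w)\ge c_{1,\sigma}(y)-\frac{\gamma\rho}2+\frac{3H}8 .
\]
If $\norm y>5R$, then $c_{1,\sigma}(y)>0$. Otherwise the last link gives $c_{1,\sigma}(y)\ge-\gamma\rho(4N+1)$. In both cases $f(y,w)\ge3H/8-6N\gamma\rho=H/4$.
\end{proof}

\begin{lem}\label{info}
If $\sigma$ is uniform on $\mathcal P$ and the oracle is sequential, then every method satisfies \eqref{lb}.
\end{lem}

\begin{proof}
The inequality is linear, so we may fix the random bits of the method. Put $T_0=N(D+1)$, so that $nN/2<T_0\le nN$, and let $j(t)=\lceil t/(D+1)\rceil$.

Consider a simulated run in which query number $t\le T_0$ is answered by the fixed rule with $j=j(t)$, whether or not the query is blind. The rule and the method are extended arbitrarily where they are undefined. If the method stops before making $T_0$ calls, let it repeat its output as a query to $f_1$ until $T_0$ queries have been made. Let $y^t$ be the $x$-part of query $t$.

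The point $y^t$ is determined by $\sigma_1,\dots,\sigma_{j(t)-1}$ and by the values $\sigma_{j(t)}(i)$ used in earlier answers. There are at most $D$ such values, all at nonzero points. Each of those points was chosen from information already read. Conditioning on this history therefore fixes only the earlier polynomials and at most $D$ values of $\sigma_{j(t)}$.

The values of a uniform polynomial of degree at most $D$ at $D+1$ distinct points are independent and uniform. Hence each $\bar\sigma_k$ with $k\ge j(t)$ is conditionally uniform on $\FF_P$. By \eqref{count} and the union bound,
\[
\Pr\bigl\{y^t\text{ is not $j(t)$-blind for some }t\le T_0\bigr\}\le nN\cdot\frac{230400\,N^3}P\le\frac14 .
\]
Outside this event all simulated answers are the true ones, so the simulated run coincides with the real run. If also $T<T_0$, the $x$-part of the output is $y^{T_0}$, which is $N$-blind. Then $f(\hat x)\ge H/4$ by Lemma~\ref{blind}. Since $f\ge0$ and $\Pr\{T\ge T_0\}\le2\,\E T/(nN)$, inequality \eqref{lb} follows.
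\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Properties 1 and 2 are Lemma~\ref{zero}. If $y$ is $j$-blind, Lemma~\ref{blind} shows that on $B(y,\rho/2)$ each $\hat c_{i,p}$ equals the Moreau envelope of $c^j_{i,p}$. So the oracle that returns every $\varphi_{i,p}$ on the whole set $\{(x,w):\norm{x-y}\le\rho/2\}$ is sequential. Its answer determines the model \eqref{maxmodel}, and Lemma~\ref{info} gives property 3.
\end{proof}

The oracle used in this proof also determines the exact proximal point of $f_i$ for any step size at most $1/L$, because such a step changes $x$ by at most $2\gamma/L\le\rho/2$. Thus \eqref{lb} remains valid for methods that may call these proximal operators.

\section*{Analysis of the results}

Let $\mathcal C(n,L,G,R,\e)$ be the infimum of the numbers $T$ with the following property. Some method reaches $\E f(\hat x)-f(x_*)\le\e$ with $\hat x\in Q$, using at most $T$ calls in expectation, on every problem \eqref{problem} with $G$-Lipschitz terms, in every dimension and for every oracle of $(0,L)$-models. We allow $G=\infty$, which means that no Lipschitz bound is assumed. Recall that $\kappa=LR^2/\e$ and $\eta=GR/\e$.

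\begin{teo}\label{main}
There are absolute constants $c,C>0$ such that $c\,\Phi\le\mathcal C(n,L,G,R,\e)\le C\,\Phi$ whenever $\eta\ge8$, where $\Phi$ is given by \eqref{Phi}. The lower bound holds already for unconstrained problems whose terms have a common minimizer and are given by the models \eqref{maxmodel}.
\end{teo}

\begin{proof}
\emph{Upper bounds.} When $\delta=0$, a subgradient of $m_i(\cdot,y)$ at $y$ is a subgradient of $f_i$ at $y$. The projected stochastic subgradient method has expected error $O(GR/\sqrt T)$ after $T$ calls \cite{NJLS}. This gives the first entry of \eqref{Phi}.

For the second entry, use \eqref{rate} with $\Lambda=\max\{24L,2G^2/\e\}$ and $K=\lceil12R\sqrt{\Lambda/(n\e)}\rceil$. The error is at most $\e$, and $2nK=O(n+\sqrt n(\sqrt\kappa+\eta))$.

For the third entry, note that the average of $(\delta,L)$-models of the terms is a $(\delta,L)$-model of $f$. With $K$ such models, the fast gradient method \cite{GT,Tyurin} has error
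\begin{equation}\label{fgm}
O\bigl(LR^2/K^2+K\delta\bigr).
\end{equation}
With $\delta=0$ it uses $O(n+n\sqrt\kappa)$ calls.

\emph{Lower bounds.} We use three families of instances.

(a) Let $q=\min\{n,\lfloor\eta^2/64\rfloor\}\ge1$. Divide the terms into $q$ groups of size at least $n/(2q)$. In group $j$ put
\[
f_i(x)=\frac{8\e\sqrt q}R\,\bigl|x_j-\zeta_jR/\sqrt q\bigr|,\qquad x\in\R^q,
\]
where the $\zeta_j$ are independent uniform signs. Each term is $G$-Lipschitz and is a maximum of two affine functions, so it equals its model \eqref{maxmodel}. The event that group $j$ is never queried, and the output on that event, do not depend on $\zeta_j$. On that event each term of the group has mean value at least $8\e$. Hence $\E f(\hat x)\ge4\e(1-\E T/q)$, and
\[
\mathcal C\ge3q/4\ge c\min\{n,\eta^2\}.
\]
This proves the theorem when $\eta<\sqrt n$. From now on let $\eta\ge\sqrt n$, so that $\mathcal C\ge cn$.

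(b) Apply Theorem~\ref{lower} with $H=16\e$ and $N=\lfloor\frac1{80}\min\{\sqrt\kappa,\eta/\sqrt n\}\rfloor$. If $N\ge1$, then $L\ge384N^2H/R^2$ and $G_0\le3HN\sqrt n/R\le G$. By \eqref{lb}, expected error $\e$ requires $\E T\ge nN/4$. If $N=0$, we use $\mathcal C\ge cn$. In both cases
\[
\mathcal C\ge c\min\{n\sqrt\kappa,\sqrt n\,\eta\}.
\]

(c) As in \cite{WS}, let the terms act on $n$ orthogonal blocks. In each block take an independent one-term instance of Theorem~\ref{lower}, with radius $R/\sqrt n$, $H=16\e$ and
\[
N=\Bigl\lfloor\min\Bigl\{\frac{\sqrt{\kappa/n}}{80},\frac{\eta^2}{2048\,n}\Bigr\}\Bigr\rfloor .
\]
If $N\ge1$, the condition on $L$ holds and $G_0^2=8nNH^2/R^2\le G^2$. Once the other secrets are fixed, the method is a method for block $i$ alone. If it calls $f_i$ a total of $T_i$ times, then $\E f_i(\hat x)\ge4\e(\frac34-2\,\E T_i/N)$. Averaging over $i$ shows that expected error $\e$ requires $\E T\ge nN/4$. Treating $N=0$ as before, we get
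\[
\mathcal C\ge c\min\{\sqrt{n\kappa},\eta^2\}.
\]

If $\eta\ge\sqrt\kappa$, then $\Phi\le n+2\min\{n\sqrt\kappa,\sqrt n\,\eta\}$. If $\eta<\sqrt\kappa$, then $\Phi\le n+2\min\{\sqrt{n\kappa},\eta^2\}$. Together with (a)--(c), this completes the proof.
\end{proof}

For $\kappa\ge n$ and $\eta\ge8$, Theorem~\ref{main} gives four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Range of $\eta=GR/\e$ & Complexity & Optimal method\\
\hline
$\eta\le(n\kappa)^{1/4}$ & $\eta^2$ & stochastic subgradient method\\
$(n\kappa)^{1/4}\le\eta\le\sqrt\kappa$ & $\sqrt{n\kappa}$ & Algorithm~\ref{alg}\\
$\sqrt\kappa\le\eta\le\sqrt{n\kappa}$ & $\sqrt n\,\eta$ & Algorithm~\ref{alg}\\
$\eta\ge\sqrt{n\kappa}$ & $n\sqrt\kappa$ & fast gradient method with a model\\
\hline
\end{tabular}
\end{center}
In this range the rate of smooth sums survives up to $G=\sqrt{L\e}$, and the whole gain from sampling is lost at $G=\sqrt{nL\e}$. The last regime does not require a large Lipschitz constant, since it contains the natural value $G=LR$.

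Universal methods \cite{Nes} use models with H\"older error. The same construction applies to them.

\begin{teo}\label{holder}
Let $\nu\in[0,1]$. Replace \eqref{model} by $0\le f_i(x)-m_i(x,y)\le M\norm{x-y}^{1+\nu}$, and assume no Lipschitz bound. Then the randomized complexity, defined as above, is up to absolute constants
\[
n+n\Bigl(\frac{MR^{1+\nu}}\e\Bigr)^{\frac2{1+3\nu}}.
\]
A deterministic method attains it.
\end{teo}

\begin{proof}
For every $r>0$ such a model is a $(\delta,L)$-model with $\delta=Mr^{1+\nu}$ and $L=2Mr^{\nu-1}$. With $r=R/K^{3/2}$, estimate \eqref{fgm} becomes $O(MR^{1+\nu}K^{-(1+3\nu)/2})$. This gives the upper bound.

Family (a) gives the lower bound $cn$. For the other term, use \eqref{terms} with $c_{i,p}$ in place of $\hat c_{i,p}$. The proofs of property 2 and of Lemmas~\ref{blind} and~\ref{info} use only the outer bounds in \eqref{env}, so they remain valid.

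For a query $(i,(y,w))$, let $j(y)$ be the least $j\in\{1,\dots,N+1\}$ for which $y$ is $j$-blind. Let the oracle return $f_i$ with all links $k>j(y)$ removed. If $y$ is $j$-blind, then $j(y)\le j$, and $j(y)$ is determined by $y$ and $\bar\sigma_1,\dots,\bar\sigma_{j-1}$. So this oracle is sequential.

Its answer is a convex minorant of $f_i$. The functions $c_{i,p}$ and $c_{i,p}^{j(y)}$ are $2\gamma$-Lipschitz and agree on $B(y,\rho)$. The error of the model is therefore at most
\[
4\gamma\bigl(\norm{x-y}-\rho\bigr)_+\le4\gamma\rho^{-\nu}\norm{x-y}^{1+\nu}\le\frac{384\,HN^{(1+3\nu)/2}}{R^{1+\nu}}\norm{x-y}^{1+\nu}.
\]
Take $H=16\e$ and $N=\lfloor(MR^{1+\nu}/(6144\,\e))^{2/(1+3\nu)}\rfloor$. If $N\ge1$, the model is admissible, and Lemma~\ref{info} gives $\E T\ge nN/4$. If $N=0$, the bound $cn$ suffices.
\end{proof}

The case $\nu=0$ shows the largest loss. For $M$-Lipschitz terms, $O(1+M^2R^2/\e^2)$ calls suffice for any $n$. If $M$ bounds only the error of the models, $n$ times as many are needed. The duality gap is at least the primal error, so all our lower bounds also apply to finding a primal--dual pair with gap $\e$.

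\section*{Conclusion}

We have found the dimension-free Euclidean complexity of convex finite sums whose terms are given by $(0,L)$-models, for all $n$, $L$, $G$, $R$ and $\e$ with $GR\ge8\e$. The model inequality alone does not support variance reduction. A Lipschitz bound restores it to the extent described by \eqref{Phi}, and Algorithm~\ref{alg} obtains this gain while remaining primal--dual.

We count only oracle calls, not the work spent on subproblems. The matching bounds are for $\delta=0$, although Theorem~\ref{upper} allows $\delta>0$. The terms in Theorem~\ref{lower} have exponentially many pieces, as do maxima over routes in a network or over structured labels. Our results do not determine the complexity when each term has only a few pieces.

\end{document}
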